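# Distributed optimization at the synchronous rate under sparse participation and heterogeneous local work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ agents that minimize a strongly convex finite sum plus a regularizer. In each round an agent is active with probability at least $p$, in which case it processes an agent-dependent number of samples and broadcasts one vector. Yu and Freris proved linear convergence in this setting, at a rate proportional to $p$. We show that this proportionality can be removed when distinct agents are activated independently. On an expander of degree $\Delta$, with condition number $\kappa$ and full batches, our method halves the mean-square error every
$$\tilde O\Big(\frac1p+\sqrt\kappa\Big(1+\frac1{p\Delta}+\frac1{p\sqrt n}\Big)\Big)$$
rounds. The optimal synchronous rate can therefore be attained with a vanishing fraction of active agents. The general theorem covers every connected graph, correlated activations, and work loads as small as one sample. A lower bound for zero-respecting protocols shows that it is optimal, up to logarithms, on expanders and on large geometric networks.

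## I. INTRODUCTION

Devices in a large network are available only intermittently, and they differ in how much data they can process when they are. We ask how much convergence speed these two restrictions must cost. The problem is to
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=f(x)+r(x),\qquad f:=\frac1n\sum_{i=1}^nf_i,\qquad f_i:=\frac1{D_i}\sum_{j=1}^{D_i}l_{ij}.\tag{1}$$
The losses $l_{ij}$ are private to agent $i$, $m$-strongly convex and $M$-smooth, and $r$ is convex. Let $\kappa=M/m$, let $\chi$ be the condition number of the graph Laplacian, and let $p$ be the smallest participation probability. The *time constant* of a method is the number of rounds in which its mean-square error falls by a fixed factor.

Yu and Freris [1] proposed DRUID-VL, an asynchronous ADMM with variable local work and one broadcast per activation. For sufficiently large batches, their Theorem 1 gives the contraction factor $1-\eta p/(1+\eta)$. The resulting time constant is at least $\sqrt{\kappa\chi}/p$, however much local work is done (Remark 2).

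With full participation the optimal time constant is $\sqrt{\kappa\chi}$ [2], [3]; see [4] for composite problems. Waiting for every agent at each step turns this into $\tilde O(\sqrt{\kappa\chi}/p)$. The accelerated asynchronous methods of [5], [6] use pairwise exchanges and require order $\sqrt\kappa$ updates from every agent, hence order $\sqrt\kappa/p$ rounds. The analyses in [7], [8] replace the worst delay by local or average delays, which does not help when all agents are equally slow. Decentralized variance reduction [9], [10] saves computation, but every agent still transmits in every gossip step.

The closest results assume a server that is always available. There, mini-batch Katyusha [11] attains $1/p+\sqrt\kappa\,(1+1/(p\sqrt n))$, and an analogous rate is optimal under independent compression [12]. On graphs, high degree is known to absorb compression noise in a non-accelerated method [13]. To our knowledge, no earlier method improves on $\sqrt\kappa/p$ in a multi-hop network whose relays are themselves intermittent.

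Our method rests on three observations:

1. a gossip step needs only a few active neighbors per agent, even with momentum;
2. the resulting consensus value is random but unbiased, so its error can be treated as sampling noise;
3. this noise is controlled by a dual variable that must be refreshed only about once every $1/p$ rounds.

Gossip that preserves the average only in expectation is studied in [14], [15] and used for optimization in [16]. Our stability condition for momentum is akin to those in [17], [5]. The outer iteration follows Katyusha [11] and Varag [18], and the use of two control variates goes back to [19].

**Contributions:**

1. We prove linear convergence in mean square on every connected graph, for arbitrary work loads and any correlation between agents within a round (Theorem 1). Neither large batches nor Lipschitz Hessians are needed.
2. For independent agents and full batches, the factor $1/p$ multiplying $\sqrt{\kappa\chi}$ is replaced by $1+(\rho+n^{-1/2})/p$, at the price of an additive $1/p$. The graph parameter $\rho$ is about the inverse degree on expanders and geometric networks.
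3. We prove a lower bound that allows messages of any size and exact local minimization (Theorem 2). On expanders it determines, up to logarithms, the joint dependence on conditioning, participation, degree, network size and work load (Corollary 1).

## II. PRELIMINARIES

### A. Problem Formulation

The agents form an undirected graph with $n\ge2$ vertices, neighborhoods $\mathcal N_i$, maximum degree $\Delta$ and Laplacian $L$. Let $\lambda_2$ and $\lambda_n$ be the second smallest and the largest eigenvalue of $L$, so that $\chi=\lambda_n/\lambda_2$. For connected graphs, $\lambda_2\ge n^{-2}$ and $\Delta\le\lambda_n\le\min\{n,2\Delta\}$. Define
$$\rho:=\max_j\Big\|\big[(L+\sqrt{\lambda_2\lambda_n}\,I)^{-1}\big]_{\mathcal N_j\times\mathcal N_j}\Big\|,\qquad\text{so that}\qquad\frac{\sqrt\chi}{2n}\le\rho\le\frac{\sqrt\chi}{\Delta}.\tag{2}$$
The upper bound follows from the norm of the whole matrix. For the lower bound, test the normalized indicator of a largest neighborhood and keep only its component along $\mathbf 1$.

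In each round, agent $i$ is active with probability $p_i\ge p$. An active agent accesses at most $E_i$ samples, where $1\le E_i\le D_i$, and broadcasts at most one vector of $\mathbb R^d$. Our method evaluates at most two gradients per accessed sample. We set
$$E:=\min_iE_i,\qquad K:=\max_i D_i/E_i,\qquad \Gamma:=\sqrt{1+K/E}.$$
Full batches give $K=1$ and $\Gamma\le\sqrt2$. An integer $\gamma\in[1,n]$ measures the dependence between agents (Assumption 3), with $\gamma=1$ for independent agents.

**Remark 1.** As in [1], a broadcast reaches all neighbors, active or not. An inactive agent neither transmits nor accesses its data. We assume that it keeps the messages it receives, and that it performs the resulting linear and proximal operations on arrival or at its next activation. These data-free operations are not charged. Agents know the round number, the regularizer, their neighbors' probabilities and the constants above. In [1] the regularizer is assigned to an arbitrarily chosen agent; Remark 3 explains why it is shared here.

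Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. The absolute constants $C_1,C_2,C_3,C_0$ are chosen sufficiently large, in this order. A bar denotes the average over agents, and $\Pi=\mathbf 1\mathbf 1^\top/n$.

### B. Gossip Formulation

Let $\theta=\chi^{-1/2}$, $\beta=(1-\theta)/(1+\theta)$, and
$$\ell=\Big\lceil C_0\ln\frac{2n\kappa K}{p}\Big\rceil,\qquad a=\Big\lceil\frac2p\ln\Big(1+C_1\gamma\rho+\Gamma\sqrt{\gamma/n}\Big)\Big\rceil,\qquad N=\ell\lceil\sqrt\chi\rceil .\tag{3}$$
A *short slot* consists of $a$ rounds and a *long slot* of $\lceil\ell/p\rceil$ rounds. Agent $j$ is active at least once in a short slot with probability $q_j=1-(1-p_j)^a$, which may be very small. It misses a long slot with probability at most $e^{-\ell}$.

**MIX$(b)$** takes $N$ short slots. Agent $i$ starts from $u_i^{-1}=0$ and $u_i^0=(1-\beta)b_i$. At its first activation in slot $k=0,\dots,N-1$, if there is one, it broadcasts $v_i^k$. With $\xi_j^k$ the indicator that $j$ broadcasts in slot $k$, the recursion is
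$$v_i^k=u_i^k+\beta(u_i^k-u_i^{k-1}),\qquad u_i^{k+1}=v_i^k-\frac1{\lambda_n}\sum_{j\in\mathcal N_i}\frac{\xi_j^k}{q_j}\,(v_i^k-v_j^k).\tag{4}$$
The output is $v^N/(1-\beta^{N+2})$.

**AVERAGE$(b)$** repeats the following sweep $\ell$ times and returns $b$. Run (4) on the current $b$ and form $\psi_i=(1-\beta)^{-1}\sum_{k=0}^{N-1}v_i^k$. During one long slot, each agent broadcasts $\psi_i$ if it can. With $\xi_i$ the indicator that it did, set
$$b_i\leftarrow b_i-\frac1{\lambda_n}\sum_{j\in\mathcal N_i}\xi_i\xi_j(\psi_i-\psi_j).\tag{5}$$

**Lemma 1.** *MIX and AVERAGE multiply their input by $n\times n$ matrices $P$ and $Q$ that depend only on the activations during the call. They satisfy $P\mathbf 1=Q\mathbf 1=Q^\top\mathbf 1=\mathbf 1$. Let $\pi=P^\top\mathbf 1/n$. If agent $i$ is inactive throughout MIX, then its input affects only its own output, and $|P_{ii}|\le2\|P-\mathbf 1\pi^\top\|_F$.*

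*Proof:* See Appendix.

## III. ALGORITHM

The method runs in epochs of $J$ iterations, with parameters
$$\tau=\Big\lceil a\sqrt\chi+\frac{\Gamma}{p\sqrt n}\Big\rceil,\quad J_1=\Big\lceil\frac1{p\tau}\Big\rceil,\quad J_2=J_1\Big\lceil\frac{K}{p\tau J_1}\Big\rceil,\quad J=J_2\Big\lceil\frac{C_3\sqrt\kappa}{J_2}\Big\rceil,$$
$$\alpha=\frac1{4\sqrt\kappa},\quad\alpha_1=\frac1{4J_1},\quad\alpha_2=\frac1{4J_2},\quad\alpha_0=1-\alpha-\alpha_1-\alpha_2,\quad\sigma=\frac1{(1+C_2)\alpha M}.$$
Agent $i$ keeps two reference points $w_{1,i},w_{2,i}$, a stored gradient $s_i$ and a dual variable $\phi_i$. A *batch* consists of $E_i$ independent uniform samples. For a multiset $\mathcal B$ of samples, let
$$g_i(x;\mathcal B)=s_i+\frac1{|\mathcal B|}\sum_{j\in\mathcal B}\big(\nabla l_{ij}(x)-\nabla l_{ij}(w_{2,i})\big).\tag{6}$$

**Algorithm 1.** Initialize $\hat x_i=x^0\in\operatorname{dom}r$ and $s_i=\phi_i=0$. In each epoch, set $y_i^0=z_i^0=w_{1,i}=w_{2,i}=\hat x_i$ and perform the following for $k=0,\dots,J-1$.

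1. ***Data pass*** (if $J_2$ divides $k$). If $k>0$, set $w_{2,i}$ to the mean of $y_i^{k-J_2+1},\dots,y_i^k$. Spend $\lceil K\rceil$ long slots computing $\nabla f_i(w_{2,i})$. If the computation finishes, store the result in $s_i$.
2. ***Dual update*** (if $J_1$ divides $k$). If $k>0$, set $w_{1,i}$ to the mean of $y_i^{k-J_1+1},\dots,y_i^k$. In one long slot compute $c_i=g_i(w_{1,i};\mathcal B)$ from one batch, or set $c_i=s_i$ if never active. Then set $\phi\leftarrow c-\mathrm{AVERAGE}(c-\phi)$.
3. ***Local work.*** Set $x_i=\alpha_0y_i^k+\alpha z_i^k+\alpha_1w_{1,i}+\alpha_2w_{2,i}$. For $\tau$ rounds, process one batch at each activation. Process one more batch at the first activation of step 4. Let $g_i$ be (6) at $x_i$ over all these batches.
4. ***Communication.*** Compute $o=\mathrm{MIX}(b)$, where $b_i=z_i^k-\sigma(g_i-\phi_i)$. An agent that is inactive throughout the call uses $s_i$ in place of $g_i$.
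5. ***Primal update.*** Set $z_i^{k+1}=\operatorname{prox}_{\sigma r}(o_i)$ and $y_i^{k+1}=x_i+\alpha(z_i^{k+1}-z_i^k)$.

The epoch ends with $\hat x_i\leftarrow\frac1J\sum_{k=1}^Jy_i^k$.

Every step has a fixed duration, so no agent waits for another. An agent does not need its input to MIX before its first broadcast. It can therefore compute and transmit a gradient in the same activation, which matters because most agents are not active twice in one iteration. By Lemma 1, $\sum_i\phi_i=0$ at all times. We write $\hat x_i^t$ for the value of $\hat x_i$ after round $t$.

## IV. CONVERGENCE ANALYSIS

We work under three assumptions. All proofs are in the Appendix.

**Assumption 1.** The graph is connected.

**Assumption 2.** Every $l_{ij}$ is $m$-strongly convex with $M$-Lipschitz gradient, and $r$ is proper, closed and convex.

**Assumption 3.** The active sets of different rounds are independent of each other and of the sampling, and agent $i$ is active with probability $p_i\ge p>0$. Each agent $i$ has a fixed set of at most $\gamma$ agents, itself included, such that its activation is pairwise independent of that of each agent outside the set.

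For $\gamma=n$ the last sentence imposes no restriction. Put
$$\nu=\frac{\gamma}{e^{ap}-1},\qquad V=\frac{\nu\sqrt\chi}{n},\qquad\varepsilon=e^{-\ell/4}.$$
The next two lemmas show that MIX reaches agreement on an unbiased estimate of the average, and that AVERAGE reaches the average itself.

**Lemma 2.** *We have $\mathbb E\|P-\mathbf 1\pi^\top\|_F^2\le\varepsilon^2$ and $\mathbb E\pi=\mathbf 1/n$. For every fixed input $b$,*
$$\mathbb E\Big\|\sum_i\pi_ib_i-\bar b\Big\|^2\le\frac{CV}n\sum_i\|b_i\|^2 .$$

**Lemma 3.** *We have $\mathbb E\|Q-\Pi\|_F^2\le\varepsilon^2$.*

From now on $x,y^k,z^k,w_1,w_2$ denote the variables of agent 1. We regard the batch of step 2 and the last batch of step 3 as drawn even if the agent never processes them. Let $g_i^\circ$ and $c_i^\circ$ be the values of (6) at $x$ and at $w_1$, with $(w_{2,i},s_i)$ replaced by $(w_2,\nabla f_i(w_2))$. They use agent $i$'s samples from the current step 3 and the latest step 2, respectively. Define
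$$g^\circ=\bar c^\circ+\sum_i\pi_i(g_i^\circ-c_i^\circ),\qquad B_j=f(w_j)-f(x)-\langle\nabla f(x),w_j-x\rangle\quad(j=1,2).$$

**Lemma 4.** *Given the history before step 3, $g^\circ$ has mean $\nabla f(x)$. In total expectation,*
$$\mathbb E\|g^\circ-\nabla f(x)\|^2\le2C_2M\,\mathbb E[\alpha_1B_1+\alpha_2B_2].$$

We can now state the main result.

**Theorem 1.** *Let $x^\star$ solve (1), let $R_0^2=(F(x^0)-F(x^\star))/m+\max_i\|\nabla f_i(x^\star)\|^2/M^2$, and define*
$$\mathcal T=\frac Kp+\frac\Gamma p\sqrt{\frac\kappa n}+\sqrt{\kappa\chi}\,\Big[1+\frac1p\ln\Big(1+\gamma\rho+\Gamma\sqrt{\gamma/n}\Big)\Big].\tag{7}$$
*Under Assumptions 1–3, for all work loads, all agents $i$ and all rounds $t$, Algorithm 1 satisfies*
$$\mathbb E\|\hat x_i^t-x^\star\|^2\le CR_0^2\Big(1-\frac1{C\ell^2\mathcal T}\Big)^t.$$

**Remark 2.** Multiplying the second and third entries of the minimum that defines $\eta$ in [1, Theorem 1] gives $\eta^2\le\sigma^+_{\min}/(\kappa\sigma^{L_u}_{\max})$, in the notation of that paper. Here $\sigma^+_{\min}$ is the least eigenvalue of $L+e_qe_q^\top$, which is at most $\lambda_2$ by interlacing. Also $\sigma^{L_u}_{\max}\ge\lambda_n$. The time constant in [1] is therefore at least $\sqrt{\kappa\chi}/p$. With full batches, (7) is $\tilde O(\sqrt{\kappa\chi}/p)$ for every graph and every $\gamma$. For $\gamma=1$ it is
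$$O\Big(\frac1p+\sqrt{\kappa\chi}\Big(1+\frac{\rho+n^{-1/2}}p\Big)\Big).$$

Theorem 1 does not depend on the dimension, and it holds with the same proof in the sequence space $\ell_2$. As in [2], we state the lower bound there, with $r=0$ and $x^0=0$.

Each agent has a set of *known coordinates*, initially empty. An active agent selects at most $E_i$ samples. As often as it wishes, it evaluates the gradient of a selected sample at a point supported on its known coordinates, and learns the support of the result. At the end of the round, its neighbors learn all coordinates it knows. A protocol is *zero-respecting* if each agent's estimate is supported on its known coordinates.

Algorithm 1 is zero-respecting. The local Hessians of the instances below are block diagonal with blocks of size at most two. On them the definition also covers local Newton steps, as in DRUID-VL, and exact local minimization.

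**Theorem 2.** *Fix a connected graph, $\kappa\ge2$, any work loads, $D_i\equiv D$, and any activation law satisfying Assumption 3 with $p_i\equiv p$. Let $h\ge1$ be the largest distance between two sets of $\lceil n/4\rceil$ agents, and let*
$$\underline{\mathcal T}=\frac K{p\ln(2nD)}+\frac\Gamma p\sqrt{\frac\kappa n}+h\sqrt\kappa\Big(1+\frac1{p\Delta}\Big).\tag{8}$$
*There is a quadratic instance satisfying Assumption 2 on which, for every zero-respecting protocol and every agent,*
$$\liminf_{t\to\infty}\frac1t\ln\mathbb E\|\hat x_i^t-x^\star\|^2\ge-\frac C{\underline{\mathcal T}}.$$

**Remark 3.** Two features of the model cannot be dropped. If all agents are activated by one common coin, the time constant is $\Omega(h\sqrt\kappa/p)$. If only one agent can access $r$, it is $\Omega(\sqrt\kappa/p)$. Both claims are proved together with Theorem 2.

**Corollary 1.** *In the setting of Theorem 2 with $\gamma=1$, Algorithm 1 is optimal among zero-respecting protocols, up to logarithmic factors, in each of the following cases.*

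*(a) $\chi=O(1)$. The optimal time constant is then*
$$\tilde\Theta\Big(\frac D{pE}+\sqrt\kappa\Big[1+\frac1{p\Delta}+\frac{1+\sqrt D/E}{p\sqrt n}\Big]\Big).\tag{9}$$

*(b) $h=\tilde\Omega(\sqrt\chi)$ and $\min\{1,\rho+\Gamma/\sqrt n\}=\tilde O(p+1/\Delta)$.*

## V. EXAMPLES

We evaluate the bounds analytically in the setting of Corollary 1. No numerical experiments are reported.

*Expanders.* Case (a) contains the complete graph and, with high probability, Erdős–Rényi graphs of average degree at least $C\ln n$. With full batches, (9) shows that the synchronous time constant $\sqrt\kappa$ is attainable precisely when
$$p\gtrsim\max\{1/\Delta,\ 1/\sqrt n,\ 1/\sqrt\kappa\},$$
up to logarithms. For $\kappa=n$, $\Delta=\sqrt n$ and $p=1/\sqrt n$, the benchmark $\sqrt{\kappa\chi}/p$ is of order $n$, whereas (9) is $\tilde\Theta(\sqrt n)$. Each agent then makes only polylogarithmically many broadcasts, in expectation, per halving of the error.

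*Local work.* In (9) the loads matter only through the smallest one. The coefficient of $\sqrt\kappa$ stops improving at $E=\sqrt D$, well before a full pass over the data.

*Geometric networks.* Place the agents on a $\sqrt n\times\sqrt n$ torus and join those within sup-distance $R$, where $1\le R\le\sqrt n/8$. Then $\Delta\asymp R^2$. The eigenvalue of $L$ at frequency $\omega\in[-\pi,\pi]^2$ is of order $\Delta\min\{1,R^2|\omega|^2\}$, so $h\asymp\sqrt\chi\asymp\sqrt n/R$. A unit vector supported on $\Delta$ vertices has squared Fourier coefficients at most $\Delta/n$, and these sum to one. Hence
$$\rho\le\frac C\Delta+\frac\Delta n\Big(\frac1{\sqrt{\lambda_2\lambda_n}}+\sum_{\omega\ne0}\frac C{\Delta R^2|\omega|^2}\Big)\le\frac{C\ln n}\Delta .$$
Case (b) thus applies for every $p$ once $n\ge\Gamma^2\Delta^2$.

*Paths and grids.* Case (b) applies here too, since $\Delta=O(1)$. On these graphs the factor $1/p$ is unavoidable.

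## VI. CONCLUSION

The convergence rate of an asynchronous method with one broadcast per activation need not be proportional to the participation probability. On well-connected networks, the cost of relaying is governed by the expected number $p\Delta$ of active neighbors (Theorem 1), and this dependence is optimal (Theorem 2 and Corollary 1). The bounds do not match on every graph. Rings of high degree are one open case, and removing the logarithmic factors is also open.

## APPENDIX

### Proof of Lemma 1

For fixed activations, (4) and (5) are linear. If $b=\mathbf 1$, all differences between agents vanish and $v^k=(1-\beta^{k+2})\mathbf 1$. Hence $P\mathbf 1=Q\mathbf 1=\mathbf 1$. The terms in (5) are antisymmetric in $(i,j)$, so $Q^\top\mathbf 1=\mathbf 1$.

An agent $i$ that never broadcasts appears in no other agent's update. Thus $Pe_i=P_{ii}e_i$, and the $(i,i)$ entry of $P-\mathbf 1\pi^\top$ equals $(1-1/n)P_{ii}$. ∎

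### Proof of Lemma 2

It suffices to take $d=1$. Let $A=L/\lambda_n$, $G=(\theta I+A)^{-1}$ and $\omega=1+\theta/2$. The nonzero eigenvalues of $A$ lie in $[\theta^2,1]$, and $\theta\le1-\beta\le2\theta$.

*The noise.* Put $\partial_jv=\sum_{i\in\mathcal N_j}(v_i-v_j)e_i$. Then
$$\sum_j\partial_jv=Lv,\qquad\sum_j\|\partial_jv\|^2=2v^\top Lv,\qquad\mathbf 1^\top\partial_jv=-(Lv)_j.$$
Recursion (4) reads
$$u^{k+1}=(I-A)v^k+\zeta^k,\qquad \zeta^k=\lambda_n^{-1}\sum_j(1-\xi_j^k/q_j)\,\partial_jv^k,$$
and the $\zeta^k$ are martingale differences.

Each $\xi_j^k/q_j$ has variance $(1-q_j)/q_j\le1/(e^{ap}-1)$. Their covariance matrix has at most $\gamma$ nonzero entries per row, so its norm is at most $\nu$. Since $\partial_jv$ is supported on $\mathcal N_j$, (2) gives $\|\partial_jv\|_G^2\le\lambda_n\rho\|\partial_jv\|^2$. Therefore
$$\mathbb E\|\zeta^k\|_G^2\le2\nu\rho\,\mathbb E\|v^k\|_A^2,\qquad\mathbb E(\bar\zeta^k)^2\le\frac\nu{n^2}\mathbb E\|Av^k\|^2\le\frac\nu{n^2}\mathbb E\|v^k\|_A^2.\tag{10}$$

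*The impulse response.* Define polynomials in $\lambda$ by $X_{-1}=0$, $X_0=1$, $Y_k=(1+\beta)X_k-\beta X_{k-1}$ and $X_{k+1}=(1-\lambda)Y_k$. With $\zeta^{-1}=(1-\beta)b$,
$$u^k=\sum_{j=-1}^{k-1}X_{k-1-j}(A)\zeta^j,\qquad v^k=\sum_{j=-1}^{k-1}Y_{k-1-j}(A)\zeta^j.\tag{11}$$
Let $\lambda\in[\theta^2,1]$. Because $4\beta/(1+\beta)^2=1-\theta^2$, the recursion for $X_k$ has conjugate, possibly equal, roots $\mu,\bar\mu$. They satisfy
$$\operatorname{Re}\mu\ge0,\qquad|1-\mu|^2=\lambda,\qquad|\mu|^2=\beta(1-\lambda)\le(1-\theta)^2 .$$
It follows that $|1-\omega\mu|\ge\sqrt\lambda-\theta/2\ge\sqrt\lambda/2$ and
$$1-\omega^2|\mu|^2\ge1-|\mu|-\frac\theta2\ge\frac{1-|\mu|}2\ge\frac{1-|\mu|^2}4\ge\frac{\theta+\lambda}8 .$$
The variance formula for a stable second-order autoregression gives
$$\sum_{k\ge0}\omega^{2k}X_k^2=\frac{1+\omega^2|\mu|^2}{(1-\omega^2|\mu|^2)\,|1-\omega\mu|^2\,|1+\omega\mu|^2}\le\frac{32}{\lambda(\theta+\lambda)}.$$
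Hence $\sum_k\lambda\,\omega^{2k}(X_k^2+Y_k^2)\le C/(\theta+\lambda)$. This also holds for $\lambda=0$, where every term vanishes.

*Stability.* Let $\Sigma=\sum_{k=0}^N\omega^{2k}\,\mathbb E(\|u^k\|_A^2+\|v^k\|_A^2)$. The terms of each sum in (11) are orthogonal in expectation. The last estimate and (10) give
$$\Sigma\le C\sum_{j=-1}^{N-1}\omega^{2j+2}\,\mathbb E\|\zeta^j\|_G^2\le C(1-\beta)^2\|b\|_G^2+C\nu\rho\,\Sigma .$$
By (3), $\nu\rho\le1/(2C_1)$. For large $C_1$ we conclude that
$$\Sigma\le C(1-\beta)^2\|b\|_G^2\le C\theta\|b\|^2.\tag{12}$$
Now $\omega^{-2N}\le2^{-\ell}$, $\beta^{N+2}\le1/2$ and $\|(I-\Pi)v\|^2\le\theta^{-2}\|v\|_A^2$. Applying (12) to $b=e_1,\dots,e_n$ yields
$$\mathbb E\|P-\mathbf 1\pi^\top\|_F^2\le Cn\theta^{-1}2^{-\ell},$$
which is at most $\varepsilon^2$ for large $C_0$.

*The mean.* By (11), $\bar v^N=\sum_jY_{N-1-j}(0)\bar\zeta^j$, where $Y_k(0)=(1-\beta^{k+2})/(1-\beta)\le1/\theta$. The term $j=-1$ equals $(1-\beta^{N+2})\bar b$, and the others have mean zero. Thus $\mathbb E\pi^\top b=\bar b$. By (10) and (12), the variance of $\pi^\top b$ is at most $4\nu\Sigma/(\theta n)^2\le CV\|b\|^2/n$. ∎

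### Proof of Lemma 3

Consider one sweep with input $b\perp\mathbf 1$. Its output is $b^+=b-\tilde A\psi\perp\mathbf 1$, where $\lambda_n\tilde A$ is the Laplacian of the edges with $\xi_i\xi_j=1$. Summing the identity
$$(u^{k+1}-\beta u^k)-(u^k-\beta u^{k-1})=-Av^k+\zeta^k$$
over $0\le k<N$ gives
$$b^+=(I-\Pi)\frac{u^N-\beta u^{N-1}}{1-\beta}-(I-\Pi)\frac{\sum_{k=0}^{N-1}\zeta^k}{1-\beta}+(A-\tilde A)\psi .$$
We bound the expected squared $G$-norm of each term.

- On $\mathbf 1^\perp$ we have $G\preceq\theta^{-3}A$. By (12), the first term contributes at most $C\theta^{-3}2^{-\ell}\|b\|_G^2$.
- The projection commutes with $G$. By orthogonality, (10) and (12), the second term contributes at most $C\nu\rho\|b\|_G^2$.
- The third term vanishes outside an event of probability at most $ne^{-\ell}$ that is independent of $\psi$. Since $0\preceq A-\tilde A\preceq A\preceq I$, its squared $G$-norm is at most $\theta^{-1}\|\psi\|_A^2$. By (12), $\mathbb E\|\psi\|_A^2\le CN\|b\|_G^2$.

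For large $C_1$ and $C_0$, these bounds give $\mathbb E\|b^+\|_G^2\le\frac12\|b\|_G^2$. Since $\frac12I\preceq G\preceq\theta^{-1}I$, after $\ell$ sweeps we have $\mathbb E\|Q-\Pi\|_F^2\le2n\theta^{-1}2^{-\ell}\le\varepsilon^2$. ∎

### Proof of Lemma 4

Since $\sum_i\pi_i=1$,
$$g^\circ-\nabla f(x)=\sum_i\Big(\pi_i-\frac1n\Big)(g_i^\circ-c_i^\circ)+\big(\bar g^\circ-\nabla f(x)\big),\tag{13}$$
where $\bar g^\circ=\frac1n\sum_ig_i^\circ$. The vector $\pi$ is independent of all the other quantities. Both terms therefore have conditional mean zero, and they are orthogonal in expectation.

Let $S_i(x,x')=D_i^{-1}\sum_j\|\nabla l_{ij}(x)-\nabla l_{ij}(x')\|^2$. A convex $M$-smooth function $l$ satisfies [20, Theorem 2.1.5]
$$\|\nabla l(x)-\nabla l(w)\|^2\le2M\big(l(w)-l(x)-\langle\nabla l(x),w-x\rangle\big).$$
Hence $\frac1n\sum_iS_i(x,w_j)\le2MB_j$ for $j=1,2$.

Split $g_i^\circ-c_i^\circ$ into $\nabla f_i(x)-\nabla f_i(w_1)$ and two sampling errors. Neither reference point has changed since $c_i^\circ$ was sampled, because $J_1$ divides $J_2$. Conditioning each sampling error on the history before its own samples gives
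$$\mathbb E\|g_i^\circ-c_i^\circ\|^2\le3\,\mathbb E\big[S_i(x,w_1)+S_i(x,w_2)/E+S_i(w_1,w_2)/E\big].$$
Pointwise, $S_i(w_1,w_2)\le2S_i(x,w_1)+2S_i(x,w_2)$. By Lemma 2, the first term of (13) has second moment at most $CMV\,\mathbb E[B_1+B_2/E]$.

Agent $i$ uses $1+N_i$ batches in step 3, where $N_i$ is binomial with parameters $\tau,p_i$. We have $\mathbb E(1+N_i)^{-1}\le1/\max\{1,p\tau\}$. Given the activations, the agents sample independently. So the second term of (13) has second moment at most $2M\,\mathbb EB_2/(nE\max\{1,p\tau\})$.

It remains to compare coefficients. By (2), $V\le2\nu\rho\le1$. With $s=\Gamma\sqrt{\gamma/n}$, (3) gives $ap\ge2s/(1+s)$ and $e^{ap}-1\ge s(2+s)$. Hence
$$\frac{V\Gamma^2}{p\tau}\le\frac{s^2}{ap\,(e^{ap}-1)}\le\frac12 .$$
Both $J_1$ and $J_2/E$ are at most $1+\Gamma^2/(p\tau)$, and $p\tau\ge\Gamma/\sqrt n$. Therefore
$$V\le\frac2{J_1},\qquad\frac VE\le\frac2{J_2},\qquad\frac1{nE\max\{1,p\tau\}}\le\frac2{J_2}.$$
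The claim follows for large $C_2$. ∎

### Proof of Theorem 1

Rescale $F$ so that $M=1$, and write $|X|=(\mathbb E\|X\|^2)^{1/2}$. All such quantities are finite, since finitely many rounds have finitely many outcomes. The symbol $\mathfrak p$ denotes a factor $(2n\kappa K/p)^{C}$ whose exponent may change between occurrences but does not depend on $C_0$. Thus $J,\sigma\le\mathfrak p$, and $\mathfrak p\varepsilon$ can be made as small as needed by increasing $C_0$.

Fix an epoch and let $\phi_i^\star=\nabla f_i(x^\star)-\nabla f(x^\star)$. At the start of the epoch define
$$\Phi=\mathbb EF(\hat x_1)-F(x^\star),\qquad\delta=\max_i|\hat x_i-\hat x_1|,\qquad H=\max_i|s_i-\nabla f_i(x^\star)|+\max_i|\phi_i-\phi_i^\star|.$$
Let $\Phi_+,\delta_+,H_+$ be their values at its end. Put $R=\max_{i,\,0\le k\le J}|z_i^k-x^\star|$, and let $\Xi$ denote any bound of the form $\mathfrak p\varepsilon(R+H)$. Since
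$$y_i^{k+1}=\alpha_0y_i^k+\alpha z_i^{k+1}+\alpha_1w_{1,i}+\alpha_2w_{2,i},\tag{14}$$
each of $x_i,y_i^k,w_{1,i},w_{2,i}$ is a convex combination of $z_i^0,\dots,z_i^J$. The coefficients are deterministic and do not depend on $i$.

*Step 1: auxiliary variables.* A data pass fails with probability at most $\lceil K\rceil e^{-\ell}\le\varepsilon^2$, independently of the past. After it,
$$|s_i-\nabla f_i(w_{2,i})|\le\varepsilon|s_i^{\rm old}-\nabla f_i(w_{2,i})|,$$
and by induction over the passes this is at most $\varepsilon(4R+H)$. Similarly, a missed slot in step 2 changes $c_i$ by at most $2\varepsilon R$ in the norm $|\cdot|$. In particular, $c_i$ and $g_i$ are within $3R+\Xi$ of $\nabla f_i(x^\star)$.

As $\bar\phi=0$, the dual update satisfies
$$\phi-(I-\Pi)c=-(Q-\Pi)(c-\phi^{\rm old}).$$
The matrix $Q-\Pi$ is independent of its argument and annihilates constant vectors. We may therefore subtract $\nabla f(x^\star)=\nabla f_i(x^\star)-\phi_i^\star$ from each entry. Lemma 3 gives
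$$|\phi_i-(c_i-\bar c)|\le\varepsilon\sqrt n\,\big(3R+\Xi+\max_j|\phi_j^{\rm old}-\phi_j^\star|\big).$$
By induction, the last maximum remains at most $C(R+H)$. After every dual update we thus have
$$|\phi_i-(c_i-\bar c)|\le\Xi,\qquad|\phi_i-\phi_i^\star|\le6R+\Xi,\qquad\text{and hence}\qquad H_+\le7R+\Xi.\tag{15}$$

*Step 2: disagreement.* Let $b$ be the input in step 4, with $g_i$ used by all agents. It is independent of $P$. By Step 1, each $b_i$ is within $\mathfrak p(R+H)$ of the common vector $x^\star-\sigma\nabla f(x^\star)$.

By Lemma 1, the substitution made by a silent agent $i$ changes only $o_i$, and by at most $2\sigma\|P-\mathbf 1\pi^\top\|_F\|x_i-w_{2,i}\|$. Lemma 2 now gives
$$\Big|o_i-\sum_j\pi_jb_j\Big|\le\Xi\quad\text{for every }i.$$
The proximal map is nonexpansive, so $|z_i^k-z^k|\le\Xi$ for $k\ge1$. Every primal variable of agent $i$ is therefore within $\delta+\Xi$ of that of agent 1.

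Let $b_i^\circ=z^k-\sigma(g_i^\circ-c_i^\circ+\bar c^\circ)$, so that $\sum_i\pi_ib_i^\circ=z^k-\sigma g^\circ$. The preceding estimates and smoothness give $|b_i-b_i^\circ|\le\mathfrak p\delta+\Xi$. The vector $\pi$ is independent of $b-b^\circ$, and $\mathbb E\|\pi\|^2\le1/n+CV\le C$. Consequently
$$z^{k+1}=\operatorname{prox}_{\sigma r}(z^k-\sigma g^\circ+e^k),\qquad|e^k|\le\mathfrak p\delta+\Xi.\tag{16}$$

*Step 3: descent.* Write $\tilde F=F-F(x^\star)$ and $\zeta=g^\circ-\nabla f(x)$. Smoothness at $x$, convexity and (14) give
$$\begin{aligned}F(y^{k+1})\le{}&\alpha_0F(y^k)+\sum_{j=1,2}\alpha_j\big(F(w_j)-B_j\big)+\frac{\alpha^2}2\|z^{k+1}-z^k\|^2\\&+\alpha\big[f(x^\star)+\langle\nabla f(x),z^{k+1}-x^\star\rangle+r(z^{k+1})\big].\end{aligned}$$
The optimality condition for (16) gives
$$r(z^{k+1})\le r(x^\star)+\Big\langle g^\circ-\frac{e^k}\sigma,x^\star-z^{k+1}\Big\rangle+\frac{\|z^k-x^\star\|^2-\|z^{k+1}-x^\star\|^2-\|z^{k+1}-z^k\|^2}{2\sigma}.$$
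Substitute the second inequality into the first, and use $\alpha/\sigma=(1+C_2)\alpha^2$ and
$$-\alpha\langle\zeta,z^{k+1}-z^k\rangle-\frac{C_2\alpha^2}2\|z^{k+1}-z^k\|^2\le\frac{\|\zeta\|^2}{2C_2}.$$
By Lemma 4, $\mathbb E\langle\zeta,z^k-x^\star\rangle=0$, and the terms in $B_1,B_2$ absorb $\mathbb E\|\zeta\|^2/(2C_2)$. We obtain
$$\mathbb E\tilde F(y^{k+1})\le\alpha_0\mathbb E\tilde F(y^k)+\sum_{j=1,2}\alpha_j\mathbb E\tilde F(w_j)+\frac\alpha{2\sigma}\big(|z^k-x^\star|^2-|z^{k+1}-x^\star|^2\big)+\frac\alpha\sigma|e^k|R.$$

Sum this over $k<J'$, for any $J'\le J$. By convexity, the corresponding sum of $\mathbb E\tilde F(w_j)$ is at most $J_j\Phi+\sum_{k=1}^{J'}\mathbb E\tilde F(y^k)$. Also $|z^0-x^\star|^2\le2\kappa\Phi$ and $\alpha_jJ_j=1/4$. Hence
$$\alpha\sum_{k=1}^{J'}\mathbb E\tilde F(y^k)+\frac\alpha{2\sigma}|z^{J'}-x^\star|^2\le C\Phi+(\mathfrak p\delta+\Xi)R,\tag{17}$$
where $C$ depends only on $C_2$.

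Let $t_k$ be the coefficient of $z_i^0$ in $y_i^k$. The same summation applied to (14) gives $\alpha\sum_{k=1}^Jt_k\le3/2$. Since $\alpha J\ge C_3/4$, for large $C_3$ the initial point has weight at most $1/4$ in the output of the epoch. By Step 2,
$$\delta_+\le\delta/4+\Xi.\tag{18}$$

*Step 4: contraction.* Combining $R\le\max_k|z^k-x^\star|+\delta+\Xi$ with (17) gives
$$R^2\le\mathfrak p(\Phi+\delta^2+\delta R)+\mathfrak p\varepsilon(R^2+H^2).$$
By Young's inequality and the smallness of $\mathfrak p\varepsilon$, it follows that $R^2\le\mathfrak p(\Phi+\delta^2+\varepsilon H^2)$.

For large $C_3$, (17) with $J'=J$ gives $\Phi_+\le\Phi/8+(\mathfrak p\delta+\Xi)R$. Insert the bound on $R$ here and in (15) and (18), and apply Young's inequality again. For one fixed $\mathfrak p\ge\kappa$,
$$\begin{aligned}\Phi_+&\le\Phi/4+\mathfrak p\delta^2+\mathfrak p\varepsilon H^2,\\ \delta_+^2&\le\delta^2/8+\mathfrak p\varepsilon(\Phi+\delta^2+H^2),\\ H_+^2&\le\mathfrak p(\Phi+\delta^2)+\mathfrak p\varepsilon H^2.\end{aligned}$$
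Thus $\mathcal V=\Phi+8\mathfrak p\delta^2+H^2/(8\mathfrak p)$ satisfies
$$\mathcal V_+\le(3/8+C\mathfrak p^3\varepsilon)\,\mathcal V\le\mathcal V/2$$
for large $C_0$. At the start of every epoch, $|\hat x_i-x^\star|^2\le4\kappa\Phi+2\delta^2\le4\kappa\mathcal V$. Initially $\delta=0$ and $\kappa\mathcal V\le CR_0^2$.

*Step 5: duration.* Steps 3 and 4 of Algorithm 1 take $\tau+aN\le C\ell\tau$ rounds. A dual update takes at most $C\ell^2(\tau+1/p)\le C\ell^2\tau J_1$ rounds. A data pass takes at most $C\ell K/p\le C\ell\tau J_2$ rounds. An epoch therefore lasts at most
$$C\ell^2\tau J\le C\ell^2(\tau\sqrt\kappa+K/p)\le C\ell^2\mathcal T$$
rounds. Since $\mathcal V$ halves in every epoch, the theorem follows. ∎

### Proof of Theorem 2

We use Nesterov's chain [20], split between agents as in [2] and between samples as in [21]. For $x\in\ell_2$ set $x_0=1$, and call $\frac12(x_k-x_{k-1})^2$ the $k$-th *link*, $k\ge1$. Let $\Psi_{\rm o}$ and $\Psi_{\rm e}$ be the sums of the odd and of the even links. Each is convex and $2$-smooth.

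For $W>0$, the minimizer of $\frac m2\|x\|^2+W(\Psi_{\rm o}+\Psi_{\rm e})$ is $x_k^\star=e^{-\varsigma k}$, where $\varsigma>0$ solves $2\cosh\varsigma=2+m/W$. Thus
$$\varsigma\le\min\{\sqrt{m/W},\ \ln(2+m/W)\}.$$
If $x$ is supported on the first $k$ coordinates, with $k$ random, then Jensen's inequality gives
$$\mathbb E\|x-x^\star\|^2\ge e^{-2\varsigma\mathbb Ek}\|x^\star\|^2.\tag{19}$$

In each instance below, a loss is $\frac m2\|x\|^2$ plus at most one of $\frac M4\Psi_{\rm o}$ and $\frac M4\Psi_{\rm e}$. Assumption 2 holds because $\kappa\ge2$. The known coordinates of each chain form an initial segment. An agent learns coordinate $k$ either from a neighbor, or by using link $k$ when it already knows all earlier coordinates.

*(i) Relaying.* Take two sets of $\lceil n/4\rceil$ agents at distance $h$. Give the odd links to all samples of the first set and the even links to all samples of the second. Then $W\ge M/16$ and $\varsigma\le4/\sqrt\kappa$.

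Let $U_t$ be the largest $j$ for which there are a walk $i_1,\dots,i_j$ and rounds $t_1<\dots<t_j\le t$ with each $i_s$ active in round $t_s$. Between the uses of two consecutive links, information must pass through at least $h$ broadcasts. So every coordinate known at time $t$ is at most $1+U_t/h$.

Independence across rounds gives
$$\Pr(U_t\ge j)\le n\Delta^j\binom tjp^j\le n(e\Delta pt/j)^j,$$
which is at most $n2^{-j}$ for $j\ge2e\Delta pt$. Together with $U_t\le t$, this yields $\mathbb EU_t\le C\min\{1,p\Delta\}\,t+C\ln(2n)$. By (19), the time constant is at least $c\,h\sqrt\kappa\,(1+1/(p\Delta))$.

*(ii) Participation.* Give the odd links to all samples of one agent and the even links to all samples of another. Then $W=M/(4n)$. The largest known coordinate is at most twice the number of activations of the first agent, so its mean is at most $2pt$. By (19), the time constant is at least $c\sqrt{\kappa/n}/p$.

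*(iii) Local work.* Split the variable into $D$ chains. Give the odd links of chain $j$ to sample $j$ of an agent with load $E$, and its even links to sample $j$ of another agent. Each chain has $W=M/(4nD)$.

The largest known coordinate $k_j$ of chain $j$ is at most twice the number of activations in which the first agent selected sample $j$. Hence $\sum_j\mathbb Ek_j\le2Ept$. Apply (19) to each chain, and then Jensen's inequality over $j$. The relative mean-square error is at least $\exp(-4\varsigma Ept/D)$. The time constant is therefore at least
$$\frac{cD}{pE}\max\Big\{\sqrt{\frac\kappa{nD}},\ \frac1{\ln(2nD)}\Big\}.$$

Since $K=D/E$ and $\Gamma\le1+\sqrt D/E$, the largest of the three bounds is at least $c\,\underline{\mathcal T}$. This proves the theorem.

For Remark 3, a common coin gives $\mathbb EU_t\le pt$ in (i). If only one agent can access $r$, take $r=\frac M4\Psi_{\rm o}$ and give the even links to all samples. The argument of (ii) then applies with $W=M/4$. ∎

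### Proof of Corollary 1

In case (a), (2) gives $\rho=O(1/\Delta)$, and $\Gamma\asymp1+\sqrt D/E$. Using $\ln(1+s)\le s$ in (7) and $h\ge1$ in (8), both bounds reduce to (9) up to logarithmic factors.

In case (b), $\rho\le n^2$ implies
$$\ln(1+\rho+\Gamma/\sqrt n)\le C\ell\min\{1,\rho+\Gamma/\sqrt n\}=\tilde O(p+1/\Delta).$$
The last term of (7) is then $\tilde O\big(h\sqrt\kappa\,(1+1/(p\Delta))\big)$, and so $\mathcal T=\tilde O(\underline{\mathcal T})$. ∎
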